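# The exact number of space-time samples needed to recover the spectrum of affine dynamical systems with moving sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many noiseless coordinate samples of a single trajectory determine the excited eigenvalues of *every* invertible linear system in $\mathbb C^d$, when the sensors move on a schedule fixed in advance. With $d$ sensors the answer is $d(d+1)$. We prove that with one sensor it is exactly $d(3d+1)/2$. More generally, we find the exact number under any restriction on which coordinates may be read simultaneously, provided each can be read alone, and we classify all optimal schedules. An unknown constant force term adds exactly $d$ samples. The same count holds for continuous-time systems with real spectrum, even when arbitrary real sampling times are allowed. In discrete time, one adaptive sensor needs exactly as many samples in the worst case as $d$ sensors. One randomly scheduled sensor needs only $O(d\log^2 d)$ more on average, for any fixed failure probability.

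## 1 Introduction

Diffusion on networks, compartmental models and linear circuits are all described by affine evolution equations, whose decay rates and frequencies are given by the eigenvalues of a system matrix. This matrix is often unknown, and there are often fewer sensors than state variables. We consider the system

$$x_{t+1}=Ax_t+c,\qquad x_0=b,\qquad t=0,1,2,\dots, \tag{1}$$

where $A\in\mathbb C^{d\times d}$ and $b,c\in\mathbb C^d$ are unknown. At time $t$ we observe $x_t(i)$ for $i$ in a set $\Omega_t\subset[d]$.

Cheng and Tang [4] treated the case $\Omega_t\equiv\Omega$ and characterized the *universal* sets $\Omega$, which reveal all eigenvalues of $A$ whenever all of them are excited. Their criterion is expressed through the generalized eigenvectors of $A$, which the observer does not know. Diagonal matrices show that the only set that is universal for every $A$ is $[d]$. An observer with fewer than $d$ sensors who wants a guarantee must therefore move them.

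**Problem 1.** Suppose that only certain sets of coordinates can be read simultaneously, for instance those of size at most $k$. What is the least number of samples in a schedule $(\Omega_t)$ that recovers the spectrum for every invertible system? Which schedules attain it?

### 1.1 Summary of contributions

Put $D=d$ if $c=0$ is known, and $D=d+1$ if $c$ is unknown. Then (1) has $d(D+1)$ parameters.

(i) We solve Problem 1 (Theorem 1). The least number of samples is $d(D+1)$ plus the least number of pairs separated by a partition of $[d]$ into simultaneously readable sets. For one sensor this is $d(D+1)+\binom d2$. The lower bound covers all schedules, however irregular, and already holds for real systems with distinct eigenvalues in $(0,1)$.

(ii) We classify the optimal schedules for complex systems (Theorem 2). They are staircases: groups of coordinates are read during unbroken time windows of prescribed lengths.

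(iii) For continuous-time systems with real spectrum we obtain the same count. In that setting we also characterize all universal schedules, optimal or not, when there is one sensor or the sampling times are rationally independent (Theorem 3).

(iv) We show that the quadratic extra cost comes from fixing the schedule deterministically. One adaptive sensor needs exactly $d(D+1)$ samples in the worst case (Theorem 4). One random sensor needs $d^2+O(d\log^2d)$ on average, for fixed failure probability (Theorem 5).

### 1.2 Connection with other fields/Related work

**Connection to dynamical sampling.** Spectrum recovery from fixed sensors goes back to Aldroubi and Krishtal [1], and [4] extends it to affine systems and general Jordan forms. Applying their Prony method to one coordinate after another gives a one-sensor schedule with $2d^2$ samples when $c=0$. Oussa [11] gives finite time grids for the spectrum visible to a fixed probe in continuous time. Tang [16] constructs sampling sets that work for a whole class of convolution operators, with the operator known and the initial state sought. We know of no earlier sharp count for moving sensors, nor of a lower bound exceeding the number of parameters.

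**Connection to system identification.** Identification from one fully observed trajectory is studied in [5, 15]. Gong [7] derives parameter-counting bounds for several trajectories, each observed on a fixed set. Zhang, Cansever and Li [18] rotate sensors between trajectories of a system with inputs. Camlibel, van Waarde and Rapisarda [3], building on [2], find the shortest identifying experiment when the input is designed and all outputs are read. Our sufficiency proofs use rank arguments of the kind familiar from that realization theory. The adaptive method is a form of shift-register synthesis [10], and the random one borrows the idea of a heavy-tailed distribution with iterative decoding from LT codes [9]. The main new step is the lower bound.

**Connection to matrices with prescribed zeros.** The lower bound reduces to finding linearly independent exponential sums with prescribed zeros. The GM-MDS theorem [8, 17] solves the analogous problem for polynomials when the evaluation points may be chosen freely. Here the sampling times are given and only the frequencies are free, so we need a different argument (Lemma 3).

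### 1.3 Notation

We write $[d]=\{1,\dots,d\}$ and $a_+=\max(a,0)$. An *interval* is a set of consecutive integers. The sequence $t\mapsto x_t(i)$ is denoted by $x^i$, the constant sequence by $\mathbf 1$, and the shift by $(\sigma f)(t)=f(t+1)$.

We treat two cases together. In the homogeneous case, $c=0$ is known and we set $\epsilon=0$ and $w=b$. In the affine case, $c$ is unknown and we set $\epsilon=1$ and $w=(A-I)b+c$. Thus $D=d+\epsilon$. Discrete-time system matrices are invertible unless stated otherwise.

### 1.4 Preliminaries

As in [4], the object to recover is the monic polynomial $q=q_w^A$ of least degree with $q(A)w=0$. Its roots are the *excited* eigenvalues, those for which $w$ has a nonzero component in the generalized eigenspace. A system is *simple* if $q$ has $d$ distinct roots.

**Definition 1.** A *schedule* is a list of finite sets of times $T_1,\dots,T_d$. Its samples are $x_t(i)$ for $t\in T_i$, its *size* is $\sum_i|T_i|$, and $\Omega_t=\{i:t\in T_i\}$. It is *universal* if any two systems with the same samples have the same polynomial $q$. An *ambiguous pair* consists of two simple systems with the same samples and different spectra.

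**Definition 2.** Let $\mathcal F$ be a family of subsets of $[d]$ that contains all singletons and is closed under taking subsets. A schedule is *admissible* if every $\Omega_t$ lies in $\mathcal F$. For a partition $\pi$ of $[d]$, let $\operatorname{sep}(\pi)$ be the number of unordered pairs lying in different blocks. Let $\operatorname{sep}(\mathcal F)$ be its minimum over partitions with blocks in $\mathcal F$.

**Definition 3.** Let $\pi=(J_1,\dots,J_m)$ be an ordered partition of $[d]$, and put $u_l=|J_{l+1}|+\dots+|J_m|$. A *staircase* on $\pi$ is a schedule with $T_i=W_l$ for $i\in J_l$, where the *window* $W_l$ has $D+1+u_l$ elements. Its size is

$$\sum_l|J_l|(D+1+u_l)=d(D+1)+\operatorname{sep}(\pi). \tag{2}$$

Call a finite-dimensional space $\mathcal X$ of sequences *recurrent* if $\sigma\mathcal X=\mathcal X$. If $p$ is the minimal polynomial of $\sigma$ on $\mathcal X$, then $p(0)\ne0$, and comparing dimensions gives $\mathcal X=\ker p(\sigma)$. The recurrence can be run in both directions, so for every interval $T$,

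$$\dim \mathcal X|_T=\min\{\dim\mathcal X,|T|\}. \tag{3}$$

In particular, restriction to $T$ is injective whenever it is not surjective. Sums of recurrent spaces, and their images under polynomials in $\sigma$, are recurrent.

For a trajectory of (1), the *trajectory space* $\mathcal X=\operatorname{span}\{x^1,\dots,x^d,\epsilon\mathbf 1\}$ is recurrent because $A$ is invertible. In the affine case $x_{t+1}-x_t=A^tw$. Hence in both cases the minimal polynomial of $\mathcal X$ is $(z-1)^\epsilon q$, and $\dim\mathcal X=\epsilon+\deg q\le D$.

Formula (3) also holds for *every* finite $T\subset\mathbb R$ if $\mathcal X=\ker p(d/dt)$ and $p$ has only real roots. This is the classical bound on the real zeros of exponential polynomials [12, Part V].

For $\lambda\in(\mathbb C\setminus\{0\})^n$ with distinct entries, define

$$K_\lambda(T)=\Big\{a:\ \sum_{s=1}^n a_s\lambda_s^t=0\ \text{ for all } t\in T\Big\}.$$

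When $\lambda$ is positive we allow real times and take $a\in\mathbb R^n$. In that case $\dim K_\lambda(T)=(n-|T|)_+$.

We also use Rado's theorem [13]: given finitely many subspaces $K_i$, $i\in I$, there are linearly independent vectors $a_i\in K_i$ if and only if $\dim\sum_{i\in J}K_i\ge|J|$ for all $J\subset I$.

## 2 Main Results

### 2.1 Discrete-time affine dynamical systems

We begin with the construction.

**Proposition 1.** *A staircase whose windows are intervals determines the whole trajectory of every invertible system. In particular, it is universal.*

*Proof.* Let $x,\tilde x$ have the same samples, and let $\mathcal X,\tilde{\mathcal X}$ be their trajectory spaces. Suppose inductively that $x^i=\tilde x^i$ for $i\in J_1\cup\dots\cup J_{l-1}$. On $W_l$ the trajectories then agree in all but at most $u_l$ coordinates. Hence

$$\dim(\mathcal X+\tilde{\mathcal X})|_{W_l}\le D+u_l<|W_l|.$$

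By (3), restriction to $W_l$ is injective on $\mathcal X+\tilde{\mathcal X}$. So $x^i=\tilde x^i$ for $i\in J_l$ as well. ∎

Our main result is that no schedule does better, even if only the spectrum is wanted.

**Theorem 1.** *For invertible systems (1), the least size of an admissible universal schedule is*

$$N(\mathcal F)=d(D+1)+\operatorname{sep}(\mathcal F).$$

*Every admissible schedule of smaller size has an ambiguous pair of real systems with spectra in $(0,1)$.*

*Proof.* Take a partition attaining $\operatorname{sep}(\mathcal F)$ and a staircase on it with disjoint interval windows. It is admissible, so Proposition 1 and (2) give the upper bound.

The lower bound uses Lemmas 1–3 in the Appendix. Consider an admissible schedule with no ambiguous pair of the stated kind.

*Claim 1. Let $I\subset[d]$ be nonempty and $n=D+|I|$. There is a nonempty $J\subset I$ such that, with $j=|J|$ and $k=\max_t|J\cap\Omega_t|$, we have $k\ge1$ and*

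$$\sum_{i\in J}(n-|T_i|)_+\le k(j-1). \tag{4}$$

Choose a positive $\lambda\in\mathbb R^n$ with distinct entries for which the conclusion of Lemma 3 holds for every subfamily of $(T_i)_{i\in I}$. By Lemma 2 there are no independent vectors $a_i\in K_\lambda(T_i)$, $i\in I$. Rado's theorem gives a set $J\subset I$ with

$$\dim\sum_{i\in J}K_\lambda(T_i)\le j-1<n. \tag{5}$$

We take $J$ minimal under inclusion. No $T_i$ with $i\in J$ is empty, by (5), so $k\geq 1$. Lemma 3 and (5) now give (4).

*Claim 2. The schedule has size at least $N(\mathcal F)$.*

Apply Claim 1 to $[d]$ to obtain $J_1$, then to $[d]\setminus J_1$ to obtain $J_2$, and so on. This yields an ordered partition $(J_1,\dots,J_m)$ and numbers $j_l,k_l$. At step $l$ we have $n=D+j_l+u_l$, so (4) gives

$$
\begin{aligned}
\sum_{i\in J_l}|T_i|&\ge j_l(D+1)+j_lu_l+(j_l-k_l)(j_l-1)\\
&=j_l(D+1)+\left[j_lu_l+\binom{j_l}2-\binom{k_l}2\right]+\binom{j_l-k_l}2 .
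\end{aligned}
\tag{6}
$$

Split each $J_l$ into one set $J_l\cap\Omega_t$ of size $k_l$ and $j_l-k_l$ singletons. The resulting partition has blocks in $\mathcal F$, and the number of pairs it separates is the sum of the square brackets in (6). Summing over $l$, we obtain

$$\sum_i|T_i|\ge d(D+1)+\operatorname{sep}(\mathcal F)+\sum_l\binom{j_l-k_l}2\ge N(\mathcal F). \tag{7}$$

∎

**Corollary 1.** *Suppose at most $k$ coordinates can be read at a time, and write $d=ak+\rho$ with $0\le\rho<k$. The least size of a universal schedule is*

$$d(D+1)+\tfrac12\,(d^2-ak^2-\rho^2).$$

*For one sensor this is $d(3d+1)/2$ in the homogeneous case and $3d(d+1)/2$ in the affine case.*

*Proof.* We have $\operatorname{sep}(\pi)=\frac12(d^2-\sum_l|J_l|^2)$. By convexity, this is least when all blocks but at most one have size $k$. ∎

Each pair of coordinates placed in different groups thus costs exactly one sample. We next show that the construction of Proposition 1 is the only way to attain the minimum.

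**Theorem 2.** *For invertible complex systems and an admissible schedule of size $N(\mathcal F)$, the following statements are equivalent:*

1. *The schedule is universal.*
2. *The schedule has no ambiguous pair.*
3. *The schedule is a staircase whose windows are intervals.*

*Proof.* Proposition 1 gives $(3)\Rightarrow(1)$, and $(1)\Rightarrow(2)$ is immediate. Assume (2) and keep the notation of the previous proof. Equality must hold in (6) and (7).

*Claim 1. The schedule is a staircase on $(J_1,\dots,J_m)$ with pairwise disjoint windows.*

Fix $l$ and drop it from the notation. Equality means that $k\ge j-1$ and $\sum_{i\in J}(n-|T_i|)=k(j-1)$. If $j=1$, then $|T_i|=n=D+1+u$, as required.

Let $j\ge2$. By minimality of $J$, each $K_\lambda(T_i)$ with $i\in J$ is nonzero and so has dimension $n-|T_i|$. These dimensions add up to at least $(j-1)^2>j(j-2)$. By (5), some $K_\lambda(T_{i_0})$ has dimension $j-1$ and contains all the others. Then $K_\lambda(T_i\cup T_{i_0})=K_\lambda(T_i)\neq0$, and comparing dimensions gives $T_{i_0}\subset T_i$ for all $i\in J$. Hence $k=j$, and all the dimensions equal $j-1$. The sets $T_i$, $i\in J$, therefore coincide and have $n-j+1=D+1+u$ elements.

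By (2), the partition attains $\operatorname{sep}(\mathcal F)$. If two windows met, the union of their blocks would lie in $\mathcal F$, and merging these blocks would separate fewer pairs. So the windows are disjoint.

*Claim 2. No window $W_l$ lies in a residue class $t_0+g\mathbb Z$ with $g\ge2$.*

Otherwise take $x_t(i)=\mu_i^t$ with distinct $\mu_i\in(0,1)$. For one $i\in J_l$, replace this coordinate by $\zeta^{t-t_0}\mu_i^t$, where $\zeta\neq 1$ is a $g$-th root of unity. The two trajectories form an ambiguous pair.

*Claim 3. Every window is an interval.*

Suppose $W_l$ is not. Fix $i_0\in J_l$ and put $I=\{i_0\}\cup J_{l+1}\cup\dots\cup J_m$, so that $n:=|W_l|=D+|I|$. By Claim 2, Lemma 4 applies to $T=W_l$ and provides an irreducible variety $Y$. Let $Y_0$ be the set of $\lambda\in Y$ with distinct entries such that $K_\lambda(W_l)$ is a line and, for all $h>l$,

$$\dim K_\lambda(W_h)=u_l-u_h,\qquad K_\lambda(W_l)\cap K_\lambda(W_h)=0 .$$

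The later windows are shorter than $W_l$ and disjoint from it. Hence Lemma 4 shows that $Y_0$ is a nonempty Zariski open subset of $Y$. It is invariant under permutations of the entries.

For $\lambda\in Y_0$, let $a_{i_0}$ span $K_\lambda(W_l)$. Choose $a_i\in K_\lambda(T_i)$ successively for $i$ in $J_{l+1},J_{l+2},\dots$. When we reach an index in $J_h$, at most $u_l-u_h$ vectors have been chosen, and one of them lies outside $K_\lambda(W_h)$. Their span cannot contain $K_\lambda(W_h)$. So the vectors $a_i$, $i\in I$, can be chosen independent.

The pairs $(\lambda,(a_i)_{i\in I})$ with $\lambda\in Y_0$ and $a_i\in K_\lambda(T_i)$ form a vector bundle over $Y_0$. Its total space is irreducible and invariant under simultaneous permutations of the $n$ entries. One maximal minor of the matrix $(a_{is})$ is not identically zero on it, so by symmetry none is. By irreducibility they are all nonzero at some point. Lemma 1 then gives an ambiguous pair, a contradiction. ∎

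In particular, an optimal single sensor never returns to a coordinate. It visits the coordinates in any order, and its stays have lengths $D+1,\dots,D+d$ in any order.

**Remark 1.** Singular matrices can be handled by waiting. From time $d$ on, the component of $x_t$ in the generalized kernel of $A$ is constant, and it is zero if $c=0$. On that subspace, replace $A$ by the identity, the force by zero, and the initial state by this constant. The new system is invertible and has the same trajectory from time $d$ on. Hence a staircase of intervals starting at time $d$ recovers all nonzero roots of $q$, with multiplicities, for every $A$.

### 2.2 Extension to continuous-time affine dynamical systems

Now consider $\dot x=Ax+c$, $x(0)=b$, where $A$ has real spectrum and may be singular or non-diagonalizable. The sets $T_i$ are arbitrary finite subsets of $[0,\infty)$. We take $w=b$ if $\epsilon=0$ and $w=Ab+c$ if $\epsilon=1$, and define universality within this class of systems. A schedule *contains a staircase* if it becomes one after some samples are deleted.

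**Theorem 3.** *For continuous-time systems with real spectrum, the following hold.*

*(a) A schedule that contains a staircase, with arbitrary windows, determines the trajectory and is universal.*

*(b) The least size of an admissible universal schedule is $N(\mathcal F)$. The minimizers are exactly the admissible staircases of that size.*

*(c) Suppose that the sets $T_i$ are pairwise disjoint, or that the elements of $\bigcup_iT_i$ are linearly independent over $\mathbb Q$. Then the schedule is universal if and only if it contains a staircase.*

*Proof.* (a) The trajectory space is $\ker p(d/dt)$ with $p=z^\epsilon q$. Formula (3) holds for a sum of two such spaces and every finite $T$, so the proof of Proposition 1 applies.

(b) Lemmas 1–3 hold for real times when $\lambda$ is positive. The proof of Theorem 1 and Claim 1 in the proof of Theorem 2 use only positive $\lambda$, so they apply unchanged.

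(c) Let the schedule be universal. It suffices to find, in each nonempty $I\subset[d]$, a nonempty $J$ with

$$\Big|\bigcap_{i\in J}T_i\Big|\ge n-|J|+1,\qquad n=D+|I|. \tag{8}$$

Indeed, the right side equals $D+1+|I\setminus J|$, so removing such sets successively produces a staircase.

If the $T_i$ are disjoint, then (4) holds with $k=1$. Thus $|T_i|\ge n$ for some $i\in I$, which is (8) for a singleton.

Now let the times be rationally independent. We use the GM-MDS theorem [8, 17]: if $M\ge n$ and $S_1,\dots,S_n\subset[M]$ satisfy $|\bigcap_{i\in J}S_i|\le n-|J|$ for all nonempty $J$, then some real $n\times M$ matrix has all maximal minors nonzero and has row $i$ vanishing on $S_i$.

Suppose (8) fails for all $J$. Apply this theorem to the sets $T_i$, $i\in I$, adding empty sets and unused columns as needed. It gives columns $v_t\in\mathbb R^n$, any $n$ of them independent, for which the spaces $\{a:a^Tv_t=0,\ t\in T_i\}$ have independent representatives, namely distinct unit vectors. By Cramer's rule, independent representatives exist for all matrices $(v_t)$ in a nonempty Zariski open set.

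By rational independence, distinct monomials in the functions $\lambda_s^t$ are distinct characters of the group $(0,\infty)^n$, hence linearly independent. So the matrix $(\lambda_s^t)$ lies in that open set for some positive $\lambda$ with distinct entries. Lemma 2 gives an ambiguous pair, a contradiction. ∎

For one sensor, only the number of visits to each coordinate matters in this setting. If $|T_1|\le\dots\le|T_d|$, the schedule is universal exactly when $|T_i|\ge D+i$ for all $i$.

## 3 Algorithms

We return to invertible discrete-time systems and work in exact arithmetic. For $I\subset[d]$, let $p_I$ be the monic polynomial of least degree such that $p_I(\sigma)$ annihilates $\epsilon\mathbf 1$ and all $x^i$, $i\in I$. Thus $p_\emptyset=(z-1)^\epsilon$ and $p_{[d]}=(z-1)^\epsilon q$.

### 3.1 The Prony method on a staircase

**Algorithm 1.**

**Input:** the samples on a staircase of intervals. For $l=1,\dots,m$, put $I=J_1\cup\dots\cup J_l$ and perform two steps.

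**Step 1.** Extend the coordinates in $I\setminus J_l$ to $W_l$, using the recurrences already found.

**Step 2.** Find the monic $g$ of least degree, at most $D$, such that $\epsilon g(1)=0$ and all $g(\sigma)x^i$, $i\in I$, vanish at the first $u_l+1$ points of $W_l$.

**Output:** the last $g$, divided by $(z-1)^\epsilon$.

Step 2 is a block Hankel system, and $p_I$ solves it. For any solution $g$, the recurrent space $g(\sigma)\mathcal X$ has rank at most $u_l$ on $u_l+1$ consecutive times. By (3), $g(\sigma)x^i=0$ for all $i\in I$. Hence Step 2 returns $p_I$, and the output is $q$.

### 3.2 One adaptive sensor

Suppose $p_I$ is known. The recurrent space $\mathcal Y=p_I(\sigma)\mathcal X$ is spanned by the images of the coordinates outside $I$, and

$$\dim\mathcal Y=\deg p_{[d]}-\deg p_I\le\min\{D-\deg p_I,\ d-|I|\}. \tag{9}$$

For $i\notin I$, the sequence $y=p_I(\sigma)x^i$ has minimal polynomial $p_{I\cup\{i\}}/p_I$. Denote its degree by $\delta$.

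From $D+L$ consecutive samples of $x^i$ we can evaluate $g(\sigma)y$ at $D-\deg p_I$ consecutive times, for any $g$ of degree at most $L$. By (3) and (9), these values all vanish only if $g(\sigma)y=0$. A linear system therefore decides whether $\delta\le L$ and, if so, returns $p_{I\cup\{i\}}$. We call this the *test of length $L$*.

**Algorithm 2.** For $i=1,\dots,d$, put $I=[i-1]$ and read $x^i$ at $D$ consecutive times. Run the tests of lengths $L=0,1,2,\dots$, taking one more sample after each failure, until one succeeds. Output $p_{[d]}/(z-1)^\epsilon$.

**Theorem 4.** *Algorithm 2 recovers $q$ for every invertible system with one sensor and $dD+\deg q\le d(D+1)$ samples. Every deterministic adaptive method that recovers $q$ for all invertible complex systems takes at least $d(D+1)$ samples on some system, whatever the number of sensors.*

*Proof.* Algorithm 2 takes $D+\delta$ samples at each coordinate, and the increments $\delta$ add up to $\deg q$.

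For the lower bound, fix distinct $\lambda_1,\dots,\lambda_d\in(0,1)$ and consider

$$x_t=\big(\lambda_1^t,\dots,\lambda_{d-1}^t,\ \lambda_1^t+\dots+\lambda_{d-1}^t\big)^T. \tag{10}$$

This is a trajectory of an invertible system with $\deg q=d-1$, and any $d-1$ of its coordinates are linearly independent. Given $i$ and a set $S$ of at most $D-1$ times, interpolation gives a sequence

$$f\in\lambda_d^t+\operatorname{span}\{\lambda_1^t,\dots,\lambda_{d-1}^t,\epsilon\mathbf 1\}$$

vanishing on $S$. Adding $f$ to the $i$-th coordinate of $x$ gives the trajectory of a simple system. So on input (10), a correct method must read every coordinate at $D$ or more distinct times.

Let $i$ be the last coordinate to receive its $D$-th reading, ordering simultaneous readings arbitrarily. Let $S$ consist of its first $D-1$ times, and let $x'$ be the corresponding modified trajectory. On input $x'$ the method makes the same requests up to and including that reading. Hence it reads every coordinate of $x'$ at least $D$ times.

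Write $x'_t=U(\lambda_s^t)_{s\le d}+v$, with $U$ invertible and $v=0$ if $\epsilon=0$. The samples are polynomials in the $d(D+1)$ complex parameters $(U,\lambda,v)$. If fewer than $d(D+1)$ samples are taken, the set of parameters producing them has no isolated point. So a second, arbitrarily close parameter gives a simple system with the same samples. Its $\lambda$ must differ, since for fixed positive $\lambda$ any $D$ samples of each coordinate determine $U$ and $v$. The method then gives the same output on two systems with different spectra, a contradiction. ∎

### 3.3 One random sensor

**Algorithm 3.**

**Input:** a failure probability $\eta\in(0,1)$. Put $R=\lceil\log_2(d/\eta)\rceil$.

**Step 1.** Before sampling, draw independent $L_{i,r}\in[d]$, for $i\in[d]$ and $r\in[R]$, with $\mathbb P(L_{i,r}\ge L)=\min\{1,2/L\}$ for $L\in[d]$.

**Step 2.** Visit the coordinates in turn, reading $x^i$ at $D+\max_rL_{i,r}$ consecutive times.

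**Step 3.** Start with $I=\emptyset$. In round $r=1,\dots,R$, go through the indices $i\notin I$ in order. Run the test of length $L_{i,r}$, and add $i$ to $I$ if it succeeds.

**Output:** $p_I/(z-1)^\epsilon$ if $I=[d]$, and "failure" otherwise.

**Theorem 5.** *Algorithm 3 never returns a wrong polynomial. For each fixed invertible system it fails with probability at most $\eta$. Its expected number of samples is at most $dD+2Rd(1+\ln d)$. On the other hand, there is an invertible system whose polynomial $q$ is not determined by any set of fewer than $dD$ samples.*

*Proof.* The tests are exact, so the output is never wrong. The sample bound follows from $\mathbb E\max_rL_{i,r}\le\sum_{L\le d}2R/L$.

Condition on all earlier tests. The current increment $\delta\le d$ is then fixed, and the test succeeds exactly when the fresh variable $L_{i,r}$ is at least $\delta$. If $\delta\le2$, it cannot fail. If $\delta>2$, the expected increase of $\deg p_I$ is $\delta\cdot2/\delta=2$. In both cases the expected increase is at least twice the probability of failure.

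If $u$ coordinates lie outside $I$ at the start of a round, (9) bounds the total increase in that round by $u$. So on average at most $u/2$ remain after it. The probability that any remain after $R$ rounds is at most $d2^{-R}\le\eta$.

The last assertion was shown for the trajectory (10) in the proof of Theorem 4. ∎

## 4 Examples

**Example 1. Two coordinates.** Let $d=2$ and $c=0$. Reading both coordinates at times $0,1,2$ is universal and uses six samples. Now move the readings of the second coordinate to times $3,4,5$. The sequences

$$f(t)=1+3^{t+1},\qquad \tilde f(t)=3\cdot2^t+4^t$$

both begin with $4,10,28$. So the trajectories $(f(t),f(t-3))$ and $(\tilde f(t),\tilde f(t-3))$ give the same samples, while their spectra are $\{1,3\}$ and $\{2,4\}$. By Theorem 1, every one-sensor schedule with six samples has an ambiguous pair, and seven samples suffice.

**Example 2. An affine system of dimension 8.** Applying Prony's method to the successive differences of each coordinate uses $8\cdot17=136$ samples. Corollary 1 and Theorem 4 give the following optimal counts.

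| Sensors | 1 | 2 | 3 | 4 | 8 | 1, adaptive |
|---|---|---|---|---|---|---|
| Samples | 108 | 104 | 101 | 96 | 80 | 80 |

## 5 Conclusion and future work

We determined the number of coordinate samples needed to recover the excited spectrum of every invertible affine system, together with all schedules that attain it. For one sensor, a fixed schedule costs asymptotically half as much again as an adaptive or random one.

Three questions remain. First, does Theorem 3(c) hold without any assumption on the times? Second, can sensors that measure arbitrary linear functionals of the state beat Corollary 1? Third, our results concern exact data, and it would be useful to know which of the optimal staircases are least sensitive to noise.

## 6 Appendix

**Lemma 1.** *Let $I\subset[d]$, $r=|I|\ge1$ and $n=D+r$. Let $\lambda\in(\mathbb C\setminus\{0\})^n$ have distinct entries. Suppose there are $a_i\in K_\lambda(T_i)$, $i\in I$, such that all $r\times r$ minors of $(a_{is})$ are nonzero. Then the schedule has an ambiguous pair.*

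*If $\lambda$ is positive and the $a_i$ are real, the pair can be taken real with spectra in $(0,1)$. In that case the conclusion also holds in continuous time, with real sampling times and negative spectra.*

*Proof.* Multiplying $\lambda$ by a nonzero scalar, positive in the case of real times, does not change $K_\lambda(T)$. Reorder so that $\lambda_n$ has the largest modulus. Scale so that $\lambda_n=1$ if $\epsilon=1$, and $\lambda_n=1/2$ if $\epsilon=0$.

Split $[d+r]$ into sets $B,B_1,B_2$ of sizes $d-r,r,r$, and fix a bijection $\beta:[d]\setminus I\to B$. For $i\notin I$, put $x_t(i)=\tilde x_t(i)=\lambda_{\beta(i)}^t$. For $i\in I$, put

$$x_t(i)=\sum_{s\in[n]\setminus B_2}a_{is}\lambda_s^t,\qquad \tilde x_t(i)=-\sum_{s\in B_2}a_{is}\lambda_s^t .$$

Since $a_i\in K_\lambda(T_i)$, the samples agree.

We have $x_t=U(\lambda_s^t)_{s\in B\cup B_1}+v$, with $v=0$ if $\epsilon=0$. The matrix $U$ is block triangular, and its diagonal blocks are a permutation matrix and $(a_{is})_{i\in I,s\in B_1}$. So $U$ is invertible, and $x$ solves (1) with $A=U\operatorname{diag}(\lambda_s)U^{-1}$ and $c=v-Av$. The entries of $U^{-1}w$ are $(\lambda_s-1)^\epsilon\ne0$, so the system is simple, with spectrum indexed by $B\cup B_1$. In the same way, $\tilde x$ comes from a simple system with spectrum indexed by $B\cup B_2$.

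In continuous time, take $A=U\operatorname{diag}(\ln\lambda_s)U^{-1}$ and $c=-Av$. ∎

For the next two lemmas, note that Cramer's rule provides finitely many vectors, real analytic in $\lambda\in(0,\infty)^n$, that span $K_\lambda(T)$ whenever the entries of $\lambda$ are distinct. Consider a lower bound on $\dim\sum_iK_\lambda(T_i)$, or the existence of $a_i\in K_\lambda(T_i)$ with a specified minor nonzero. Each property says that one of finitely many analytic functions is nonzero. So if it holds for one such $\lambda$, it holds for almost all.

**Lemma 2.** *Let $I\subset[d]$ be nonempty and $n=D+|I|$. Suppose that for some positive $\lambda\in\mathbb R^n$ with distinct entries there are independent vectors $a_i\in K_\lambda(T_i)$, $i\in I$. Then the schedule has a real ambiguous pair with spectra in $(0,1)$, or with negative spectra in continuous time.*

*Proof.* Some maximal minor of $(a_{is})$ is nonzero. By permuting the entries of $\lambda$, any specified maximal minor can be made nonzero for some $\lambda$, hence for almost all. Thus for almost every $\lambda$, each maximal minor is a nonzero polynomial on the vector space $\prod_{i\in I}K_\lambda(T_i)$. Their product is nonzero at some point, and Lemma 1 applies. ∎

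The following estimate is the core of the lower bound.

**Lemma 3.** *Let $n,k\ge1$, and let $(T_i)_{i\in J}$ be finitely many finite subsets of $\mathbb R$, with no point lying in more than $k$ of them. Then for almost every $\lambda\in(0,\infty)^n$,*

$$\dim\sum_{i\in J}K_\lambda(T_i)\ge\min\Big\{n,\ \frac1k\sum_{i\in J}(n-|T_i|)_+\Big\}.$$

*Proof.* It suffices to find one such $\lambda$ with distinct entries. We use induction on $n$. Discard the sets with $|T_i|\ge n$. If no set remains, or one of them is empty, the assertion is clear. This covers $n=1$.

Otherwise put $m_i=\max T_i$, and let $P$ be the set of indices at which $m_i$ is smallest. These sets share a point, so $1\le|P|\le k$. Choose $\theta$ with $m_i<\theta$ for $i\in P$ and $m_i>\theta$ for $i\notin P$. Define $T_i'=T_i$ for $i\in P$, and $T_i'=T_i\setminus\{m_i\}$ otherwise. With $\Sigma=\sum_i(n-|T_i|)$, we have

$$\sum_i(n-1-|T_i'|)=\Sigma-|P|\ge\Sigma-k .$$

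Choose $\lambda'\in(0,\infty)^{n-1}$ for the sets $T_i'$ by induction, and let $\lambda=(\lambda',\mu)$ with $\mu\to\infty$. Make the substitution $a_n=\mu^{-\theta}\alpha$, which is the same for all $i$, and write $f(t)=\sum_{s<n}a_s\lambda_s^t$. The equations of $K_\lambda(T_i)$ become

$$f(t)+\alpha\mu^{t-\theta}=0,\qquad t\in T_i .$$

For $i\in P$ they converge to $f(t)=0$, $t\in T_i'$. For $i\notin P$ they are equivalent to

$$\alpha+\mu^{\theta-m_i}f(m_i)=0,\qquad f(t)-\mu^{t-m_i}f(m_i)=0\quad(t\in T_i'),$$

which converge to $\alpha=0$ and $f(t)=0$, $t\in T_i'$.

In both cases the limiting equations are independent, because $|T_i'|\le n-1$. The solution spaces therefore converge, to $K_{\lambda'}(T_i')\oplus\mathbb R$ for $i\in P$ and to $K_{\lambda'}(T_i')\oplus0$ otherwise. The dimension of a sum of subspaces is lower semicontinuous, so for large $\mu$,

$$\dim\sum_iK_\lambda(T_i)\ge1+\dim\sum_iK_{\lambda'}(T_i')\ge1+\min\Big\{n-1,\frac{\Sigma-k}k\Big\}=\min\Big\{n,\frac\Sigma k\Big\}.$$

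∎

The last lemma is needed only for Theorem 2. For a set $T$ of $n$ nonnegative integers, let $\Delta_T(\lambda)=\det(\lambda_s^t)_{s\in[n],t\in T}$. Let $S_T=\Delta_T/\prod_{s<s'}(\lambda_{s'}-\lambda_s)$ be the associated Schur polynomial. We use a theorem of Dvornicich and Zannier [6] (see also [14]): *if $n\ge3$, $\min T=0$, $\gcd T=1$ and $T$ is not an interval, then $S_T$ is irreducible over $\mathbb C$.*

**Lemma 4.** *Let $T$ be a set of $n$ integers that is not an interval and lies in no residue class modulo any $g\ge2$. There is an irreducible variety $Y\subset(\mathbb C\setminus\{0\})^n$, invariant under permutations, such that each of the following holds on a nonempty Zariski open subset of $Y$:*

*(a) the entries of $\lambda$ are distinct, and $\dim K_\lambda(S)=n-|S|$ for a given $S\subset\mathbb Z$ with $|S|<n$;*

*(b) $\dim K_\lambda(T)=1$;*

*(c) $K_\lambda(T\cup\{t\})=0$ for a given integer $t\notin T$.*

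*Proof.* The hypotheses imply that $T$ is not an arithmetic progression, so $n\ge3$. Translating all times does not change the dimensions in question, so assume $\min T=0$. Put $E=\max T$ and $T^-=T\setminus\{E\}$, and let $Y$ be the zero set of $S_T$ in $(\mathbb C\setminus\{0\})^n$.

The irreducible symmetric polynomial $S_T$ involves all $n$ variables, so it divides no nonzero polynomial that omits a variable. Hence $Y$ is nonempty, and neither $\lambda_s-\lambda_{s'}$ nor a generalized Vandermonde minor of order less than $n$ vanishes identically on $Y$. This gives (a). Since $\Delta_T=0$ on $Y$, it also gives (b).

For (c), the reflection $t\mapsto E-t$, $\lambda_s\mapsto1/\lambda_s$ lets us assume $t>0$. It suffices to show that $\Delta_{T^-\cup\{t\}}$ does not vanish identically on $Y$. Suppose that it does. Choose

$$p(z)=z^E-\sum_{\tau\in T^-}\gamma_\tau z^\tau,\qquad\gamma_\tau>0,$$

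close to $z^E-1$, so that its roots $z_1,\dots,z_E$ are distinct and nonzero. Their Vandermonde matrix is invertible, so we can number them with $\Delta_{T^-}(z_1,\dots,z_{n-1})\ne0$.

For each $h\ge n$, the coefficients of $p$ show that $\Delta_T(z_1,\dots,z_{n-1},z_h)=0$, so this point lies in $Y$. Hence the polynomial $\Delta_{T^-\cup\{t\}}(z_1,\dots,z_{n-1},z)$ vanishes at every root of $p$. It is supported on $T^-\cup\{t\}$, and its coefficient of $z^t$ is nonzero. The remainder of $z^t$ modulo $p$ is therefore supported on $T^-$.

This is impossible if $t<E$. If $t>E$, compute the remainder by repeatedly replacing $z^{E+y}$, $y\ge0$, with $\sum_\tau\gamma_\tau z^{\tau+y}$. All coefficients are positive, so nothing cancels. Let $y$ be the least positive integer for which $z^{E+y}$ occurs in this process. For each $\tau\in T^-$ the power $z^{\tau+y}$ also occurs, so $\tau+y\le E$ by minimality. If $\tau+y<E$, this power survives in the remainder. Thus $T^-+y\subset T\setminus\{0\}$. These two sets have the same size, so $T$ is an arithmetic progression with step $y$, a contradiction. ∎
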